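\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Fix}{Fix}

\title{When does the abstract proximal point algorithm need an anchor?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a three-dimensional complete CAT(0) space in which the proximal point algorithm converges strongly for every convex function, but not for every jointly firmly nonexpansive family of mappings. We then show that in Euclidean buildings, locally compact or not, it converges strongly for all jointly $(P_2)$ families without any Halpern-type modification, with a rate of metastability that depends on the building only through its Weyl group.
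\end{abstract}

\section{Introduction}

The proximal point algorithm is the iteration $x_{n+1}=T_nx_n$, where $T_n$ is the resolvent of order $\gamma_n$ of a convex function, a monotone operator or a nonexpansive mapping. Ba\v{c}\'ak \cite{Bac13} brought the first of these cases to CAT(0) spaces. Leu\c stean, Nicolae and Sipo\c s \cite{LNS18} then treated all three at once, by means of {\it jointly firmly nonexpansive} and, more generally, {\it jointly $(P_2)$} families. They proved that, if there is a common fixed point and $\sum\gamma_n^2=\infty$, the algorithm converges weakly (in the sense of $\Delta$-convergence).

To obtain strong convergence, one pulls each iterate towards an `anchor' $u$:
\begin{equation}\label{H}
x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n.
\end{equation}
Sipo\c s \cite{Sip} showed that \eqref{H} converges strongly, for all jointly $(P_2)$ families with a common fixed point in all complete CAT(0) spaces, when $\inf\gamma_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. (See \cite{CK26} for a recent study of the algorithm and its variants for monotone vector fields.) The last condition is the one that forces the anchor to have an effect, and one may ask in which spaces it can be removed.

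Among Hilbert spaces, these are the finite-dimensional ones, and it makes no difference which kind of resolvent is meant. In infinite dimension, strong convergence fails for a firmly nonexpansive mapping, by Genel and Lindenstrauss \cite{GL75}, and it fails for a convex function as well, by G\"uler \cite{Gul91}, who built on an example of Baillon \cite{Bai78}; see also \cite{Hun04,BT26}. This suggests that convex minimization is already the worst case, so that the passage to abstract families never creates a need for an anchor.

{\it We show that this is false in CAT(0) spaces, and that, nevertheless, the abstract algorithm needs no anchor in any Euclidean building.}

For the first claim, we build a space on which, for convex functions, \eqref{H} converges strongly for every null sequence $(\alpha_n)$, while for the resolvent of a certain nonexpansive mapping the condition $\sum\alpha_n=\infty$ is necessary. The space is a spiral ramp whose consecutive turns are joined by shortcuts near its centre. Because of the shortcuts, a trajectory of a convex function must lose a radius of order $1/j$ during its $j$-th turn, so it cannot go on forever without approaching the centre. A screw motion, on the other hand, carries the shortcuts along with it, and pays for them only when it slows down. The idea of an ever slower rotation with a summable loss of radius comes from the Hilbert space examples above. The shortcuts are what tells the two kinds of resolvent apart.

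Euclidean buildings include finite products of $\R$-trees, Bruhat--Tits buildings over arbitrary residue fields and asymptotic cones of symmetric spaces of noncompact type \cite{KL97}. Many of them are not locally compact, and proximal methods on spaces of this kind are used in \cite{HH21}. The criteria for strong convergence of which we are aware do not reach them. One either imposes a uniformity condition on the mappings \cite{LNS18}, or assumes total boundedness \cite{KLN18}, or, for convex functions, proves that trajectories have finite length, as in \cite{DDDL15} for $\R^n$ and in Ohta's work \cite{Oht20} for CAT(0) spaces with uniformly controlled local structure. For abstract families the length may be infinite even in the plane: if $T_nz=z/(1+i\gamma_n)$ on $\mathbb{C}$, $\gamma_n=(n+1)^{-1/2}$ and $x_0=1$, the $n$-th step has length $((n+1)(n+2))^{-1/2}$.

Our argument uses instead the approximate Fej\'er monotonicity of the iteration with respect to approximate fixed points, a device taken from \cite{KLN18} and from the `quantitative quasiness' of \cite{Sip}. We choose a flat ball of the largest possible dimension consisting of such points, and show that a trajectory cannot move appreciably without getting closer, on average, to that ball. Since the dimension is bounded by the rank, this also yields an explicit rate of metastability.

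The tools are collected in Section~\ref{sec:prelim}. The two main results are Theorem~\ref{sep} in Section~\ref{sec:sep} and Theorem~\ref{main} in Section~\ref{sec:conv}, and Section~\ref{sec:quant} contains the quantitative form of the latter.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{BH99,Bac14} for CAT(0) spaces. In such a space $(X,d)$, the point at parameter $t\in[0,1]$ on the geodesic $[x,y]$ is written $(1-t)x+ty$, and for all $z$,
\begin{equation}\label{cat}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}
In this section, $X$ is a complete CAT(0) space.

A family $(T_n)$ of self-mappings of $X$ is {\it jointly $(P_2)$} with respect to $(\gamma_n)\subseteq(0,\infty)$ if for all $n$, $m\in\N$ and $x$, $y\in X$,
\begin{multline}\label{p2}
\frac1{\gamma_m}\left(d^2(T_nx,T_my)+d^2(y,T_my)-d^2(y,T_nx)\right)\\
\leq\frac1{\gamma_n}\left(d^2(x,T_my)-d^2(x,T_nx)-d^2(T_nx,T_my)\right).
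\end{multline}
Each $T_n$ is then nonexpansive. We write $F$ for the set of common fixed points. By \cite{LNS18}, the following families have the stronger property of being jointly firmly nonexpansive:
\begin{itemize}
\item the {\it proximal mappings} of a proper convex lower semicontinuous function $f$, for which $T_nx$ is the minimizer of $f+\frac1{2\gamma_n}d^2(x,\cdot)$, and $F$ is the set of minimizers of $f$;
\item the {\it resolvents} of a nonexpansive $R:X\to X$, for which $T_nx$ is the unique $z$ with $z=\frac1{1+\gamma_n}x+\frac{\gamma_n}{1+\gamma_n}Rz$, and $F=\Fix(R)$.
\end{itemize}

The next estimates are essentially contained in \cite{LNS18,Sip}.

\begin{lemma}\label{basic}
Let $(T_n)$ be jointly $(P_2)$ with respect to $(\gamma_n)$. Then, for all $x$, $m$ and $n$,
$$d(x,T_mx)\leq(2+\gamma_m/\gamma_n)\,d(x,T_nx).$$
If $p\in F$, $d(x_0,p)\leq b$ and $x_{n+1}=T_nx_n$ for all $n$, then
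$$\sum_{n=0}^\infty d^2(x_n,x_{n+1})\leq b^2,\qquad d(x_n,T_0x_n)\leq b\gamma_0\Big(\sum_{i<n}\gamma_i^2\Big)^{-1/2}\quad(n\geq1).$$
In particular, if $\sum\gamma_n^2=\infty$ and $(x_n)$ converges, its limit is in $F$.
\end{lemma}

\begin{proof}
Taking $y=T_nx$ in \eqref{p2} and using the triangle inequality on the right, we get
$$d(T_nx,T_mT_nx)\leq(\gamma_m/\gamma_n)\,d(x,T_nx).$$
As $T_m$ is nonexpansive, the first claim follows. It also follows that $v_n:=d(x_n,x_{n+1})/\gamma_n$ is nonincreasing and that $d(x_n,T_0x_n)\leq\gamma_0v_{n-1}$. Taking $m=n$ and $y=p$ in \eqref{p2} gives $d^2(x_n,x_{n+1})\leq d^2(x_n,p)-d^2(x_{n+1},p)$. Hence $v_{n-1}^2\sum_{i<n}\gamma_i^2\leq\sum_i d^2(x_i,x_{i+1})\leq b^2$.
\end{proof}

\begin{proposition}\label{weights}
Let $(T_n)$ be jointly $(P_2)$ with respect to $(\gamma_n)$, with $\inf\gamma_n>0$ and $F\neq\emptyset$. Let $(\alpha_n)\subseteq[0,1]$ tend to $0$ and let $(x_n)$ satisfy \eqref{H}.
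\begin{enumerate}[(i)]
\item If $\sum\alpha_n=\infty$, then $(x_n)$ converges to the point $P_Fu$ of $F$ nearest to $u$.
\item If $\sum\alpha_n<\infty$, and if for each $m$ every sequence $(y_n)_{n\geq m}$ with $y_{n+1}=T_ny_n$ converges, then $(x_n)$ converges to a point of $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
For strictly positive weights, (i) is \cite[Theorem 3.4]{Sip}. Take $p\in F$ and $b\geq d(u,p),d(x_0,p)$. Let $(y_n)_{n\geq m}$ start from $y_m=x_m$ and satisfy \eqref{H} with other weights $\alpha_n'\in[0,1]$. Both sequences stay within $b$ of $p$, so convexity of the metric gives, by induction,
$$d(x_n,y_n)\leq2b\sum_{i\geq m}|\alpha_i-\alpha_i'|.$$
For (i), take $m=0$ and $\alpha'_n=\max(\alpha_n,2^{-n}\eps)$, and let $\eps\to0$. For (ii), take $\alpha_n'=0$. Then $(y_n)$ converges to a point of the closed set $F$, by Lemma~\ref{basic}, and we let $m\to\infty$.
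\end{proof}

A curve $\xi:[0,\infty)\to X$ is {\it self-contracted} if $d(\xi(t_2),\xi(t_3))\leq d(\xi(t_1),\xi(t_3))$ whenever $t_1\leq t_2\leq t_3$.

\begin{lemma}[{cf. \cite{DDDL15,Oht20}}]\label{polygon}
If the $T_n$ are proximal mappings of a proper convex lower semicontinuous function $f$ and $x_{n+1}=T_nx_n$, then the concatenation of the geodesics $[x_n,x_{n+1}]$ is self-contracted.
\end{lemma}

\begin{proof}
The closed convex set $C=\{f\leq f(x_{n+1})\}$ contains the curve from $x_{n+1}$ onwards. The projection onto $C$ sends $x_n$, and hence all of $[x_n,x_{n+1}]$, to $x_{n+1}$. As it is nonexpansive, for $z\in C$ the convex function $d(\cdot,z)$ attains its minimum over $[x_n,x_{n+1}]$ at $x_{n+1}$. It is therefore nonincreasing along that segment.
\end{proof}

We also need the familiar fact that approximate fixed points form approximately convex sets (see \cite{Koh11} for the Hilbert case).

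\begin{lemma}\label{aconv}
Let $T:X\to X$ be nonexpansive, $\eta\in(0,1]$, $d(x,y)\leq2$ and $d(x,Tx)$, $d(y,Ty)\leq\eta^2/3$. Then $d(z,Tz)\leq\eta$ for all $z\in[x,y]$.
\end{lemma}

\begin{proof}
Put $l=d(x,y)$, $a=\eta^2/3$ and $z=(1-t)x+ty$. By \eqref{cat},
$$d^2(Tz,z)\leq(1-t)(tl+a)^2+t((1-t)l+a)^2-t(1-t)l^2=4t(1-t)la+a^2\leq3a.\qedhere$$
\end{proof}

We turn to buildings. Let $W$ be a finite reflection group of $\R^D$ which fixes no nonzero vector. (This is no restriction, as a Euclidean factor may be given its coordinate reflections.) Let $a_1,\ldots,a_D$ be unit simple roots, let $\omega_1,\ldots,\omega_D$ be the dual basis, and set
$$V:=\{v\mid\langle a_i,v\rangle\geq0\text{ for all }i\},\qquad w:=|W|,\qquad\kappa:=\sum_{i=1}^D|\omega_i|\geq1.$$
Each orbit $Wv$ meets $V$ in a single point $v^+$, and $v\mapsto v^+$ is nonexpansive. The stabilizer of $v\in V$ is generated by the reflections in those $a_i$ that are orthogonal to $v$.

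A {\it Euclidean building} with Weyl group $W$, not necessarily discrete, is a CAT(0) space $Y$ with an atlas of isometric embeddings $\R^D\to Y$, called {\it charts}, subject to the axioms in \cite{KL97,Par00}. The images of charts are the {\it apartments}. The sets $\vp(V)$, for charts $\vp$ with $\vp(0)=q$, are the {\it Weyl chambers based at $q$}. We use only the following properties; for the last one, see \cite[Lemma 6.1]{Sch}.
\begin{enumerate}[(B1)]
\item The atlas is invariant under precomposition with $W\ltimes\R^D$.
\item For charts $\vp$ and $\psi$, the set $\vp^{-1}(\psi(\R^D))$ is an intersection of closed half-spaces bounded by translates of reflection hyperplanes. On it, $\psi^{-1}\circ\vp$ agrees with an element of $W\ltimes\R^D$.
\item Any two points lie in an apartment.
\item For each $q\in Y$, each apartment is covered by at most $w$ Weyl chambers based at $q$.
\end{enumerate}
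The {\it type} of a pair $q=\vp(v)$, $x=\vp(v')$ is $\tau(q,x):=(v'-v)^+$, which by (B2) does not depend on the chart. The map $\tau(q,\cdot)$ is isometric on each Weyl chamber based at $q$, so it is nonexpansive by (B3) and (B4). Since $\tau(q,x)=(-\tau(x,q))^+$, the map $\tau(\cdot,x)$ is nonexpansive too.

Finally, we use a theorem of Kadets \cite{Kad05}: if a Euclidean ball of radius $\rho$ is the union of $m$ closed convex sets, one of them contains a ball of radius $\rho/m$.

\section{A separation theorem}\label{sec:sep}

\subsection{Preparatory lemmas}

Put $H:=13^4$ and $\ell:=\sqrt{1+4\pi^2}<6.4$. Let $\Sigma:=[H,\infty)\times(\R/2\pi\mathbb{Z})$ be the flat half-cylinder, with coordinates $(h,\phi)$. A triangle in $\Sigma$ of perimeter less than $2\pi$ lifts to a Euclidean triangle, so $\Sigma$ is CAT(1). By Berestovskii's theorem \cite[II.3.14]{BH99}, the Euclidean cone $(K,d_K)$ over $\Sigma$ is a complete CAT(0) space. We denote its apex by $o$. Away from $o$, it has coordinates $(r,h,\phi)$ and the Riemannian metric $dr^2+r^2(dh^2+d\phi^2)$.

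The helix $h\mapsto(h,2\pi h)$ is a properly embedded local geodesic of $\Sigma$, of speed $\ell$. Write $\langle r,h\rangle$ for the point $(r,h,2\pi h)$, and define the closed sets
$$S:=\{o\}\cup\{\langle r,h\rangle\mid r\leq1\},\qquad Z:=\{o\}\cup\{(r,h,\phi)\mid rh\leq1\}.$$
These are the ramp and the shortcuts of the Introduction. The set $Z$ is compact, since its part with $h\geq m$ lies within $1/m$ of $o$. Our space is
$$X_*:=S\cup Z,\quad\text{with the induced length metric }d\geq d_K.$$
It is star-shaped about $o$, and $d(o,\cdot)=r\leq1$.

\begin{lemma}\label{space}
$X_*$ is a complete CAT(0) space, and $d$ and $d_K$ induce the same topology on it.
\end{lemma}

\begin{proof}
We first check that $Z$ is convex in $K$. A geodesic through $o$ is a union of radial segments, so it stays in $Z$ if its endpoints are in $Z$. Any other geodesic lies in the flat sector over a geodesic of $\Sigma$. In polar coordinates $(r,\theta)$ on that sector, $h$ is an affine function of $\theta$. Thus the Hessian of $rh$ has eigenvalues $0$ and $h/r$, and $rh$ is convex.

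Let $x\in X_*\setminus\{o\}$ and let $U$ be a small closed ball of $K$ around $x$. Then $U$ meets $S$ only within the sector over a short arc of the helix. Hence $U\cap S$ and $U\cap Z$ are closed and convex in $K$, and we may assume that each is empty or contains $x$. In particular, $d(x,y)=d_K(x,y)$ for all $y\in U\cap X_*$. This equality also holds for $x=o$. So the topologies agree and, as $X_*$ is closed in $K$, the metric $d$ is complete.

For $m>H$, let $K_m\subseteq K$ be the convex subcone given by $h\leq m$, and give $X_m:=X_*\cap K_m$ its own length metric $d_m$. As above, $d_m$ induces the subspace topology, so $X_m$ is compact and contractible. Near $o$ it coincides with $K_m$. Near any other point it is a convex subset of $K$, or is obtained by gluing $U\cap S\cap K_m$ and $U\cap Z\cap K_m$ along their convex intersection. By Reshetnyak's gluing theorem \cite[II.11.1]{BH99} it is locally CAT(0), and by the Cartan--Hadamard theorem \cite[II.4.1]{BH99} it is CAT(0).

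A path in $X_*$ which avoids $o$ lies in some $X_m$, and a path through $o$ is no shorter than the two radial segments with the same endpoints. Hence $d=\lim_m d_m$ pointwise, and $d$ inherits the CAT(0) four-point condition. A complete length space satisfying that condition is CAT(0) \cite[II.1.11]{BH99}.
\end{proof}

\begin{lemma}\label{sc}
Every continuous self-contracted curve $\xi:[0,\infty)\to X_*$ converges.
\end{lemma}

\begin{proof}
If $\xi(t_1)$ and $\xi(t_3)$ are within $\eps$ of a point, then all of $\xi([t_1,t_3])$ is within $3\eps$ of it. So it suffices to find a cluster point.

Suppose that there is none. Then $\xi$ eventually leaves each compact set $Z\cup X_m$. After discarding an initial piece, it lies in $S\setminus Z$, and its coordinate $h$ is continuous and tends to infinity. For large $j\in\N$, let $y_j=\langle r_j,j/2\rangle$ be its first point with $h=j/2$. These points are visited in order, and $r_j>2/j$.

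The $\phi$-coordinates of $y_{j+1}$ and $y_{j+2}$ differ by $\pi$, so
$$d(y_{j+1},y_{j+2})\geq d_K(y_{j+1},y_{j+2})=r_{j+1}+r_{j+2}.$$
Those of $y_j$ and $y_{j+2}$ agree. With $t:=2/(j+2)$, we may go from $y_j$ radially down to radius $t$, then increase $h$ by $1$ while keeping $r$ and $\phi$ fixed, and then go radially up to $y_{j+2}$. The middle part lies in $Z$ and has length $t$. Thus
$$d(y_j,y_{j+2})\leq r_j+r_{j+2}-t.$$
Since $\xi$ is self-contracted, $r_{j+1}\leq r_j-2/(j+2)$ for all large $j$. This contradicts $r_j>0$.
\end{proof}

We now define the decelerating screw motion. Set $Ro:=o$ and
$$R(r,h,\phi):=\left(\max\big(\sqrt r-h^{-13/4},0\big)^2,\ h+h^{-2},\ \phi+2\pi h^{-2}\right),$$
where a point of radius $0$ is understood to be $o$.

\begin{lemma}\label{screw}
$R$ is a nonexpansive self-mapping of $X_*$, and $\Fix(R)=\{o\}$.
\end{lemma}

\begin{proof}
Clearly $R$ is continuous, fixes only $o$, and maps $S$ into $S$. Put $\lambda:=h^{-13/4}r^{-1/2}$. Points with $\lambda\geq1$ are sent to $o$, and for the others the new radius is $(1-\lambda)^2r$. On $Z$ we have
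\begin{equation}\label{lam}
\lambda\geq h^{-11/4}\geq13h^{-3}\geq2\ell h^{-3}.
\end{equation}
Where $\lambda<1$, the product $rh$ is multiplied by $(1-\lambda)^2(1+h^{-3})$, which on $Z$ is at most $1$. So $R(Z)\subseteq Z$.

Consider a tangent vector at a point with $\lambda<1$. Write it as $(\dot r,v)$, where $v=r(\dot h,\dot\phi)$, so that its norm is $(\dot r^2+|v|^2)^{1/2}$. Its image $(\dot r',v')$ is given by
$$\dot r'=(1-\lambda)\Big(\dot r+\frac{13}{2h}\lambda r\dot h\Big),\qquad v'=(1-\lambda)^2\big(v-2h^{-3}r\dot h\cdot(1,2\pi)\big).$$
Thus $|\dot r'|\leq(1-\lambda)(|\dot r|+\lambda|v|)$. If the point is in $Z$, then $|v'|\leq(1-\lambda)^2(1+\lambda)|v|$ by \eqref{lam}. If the vector is tangent to $S$, then $v=r\dot h\cdot(1,2\pi)$, so $|v'|\leq(1-\lambda)^2|v|$. In both cases $|v'|\leq(1-\lambda)|v|$, and the norm of the vector is multiplied by at most $(1-\lambda)(1+\lambda)\leq1$.

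Let $\xi$ be the geodesic from $x$ to $y$ in $X_*$. Near any time at which it is outside $Z$, it runs in $S$. Hence, at almost all times at which $R\circ\xi\neq o$, the speed of $R\circ\xi$ is at most that of $\xi$. If $R\circ\xi$ avoids $o$, we get $d(Rx,Ry)\leq d(x,y)$. Otherwise, its parts before the first and after the last visit to $o$ give $d(Rx,o)+d(o,Ry)\leq d(x,y)$.
\end{proof}

Let $J$ be the resolvent of order $1$ of $R$, so that $Jx$ is the midpoint of $x$ and $RJx$.

\begin{lemma}\label{step}
Let $x=\langle r,h\rangle\in S$ with $rh\geq3$. Then $Jx=\langle r_1,h_1\rangle\in S$, where
$$h_1-h\geq\tfrac14h_1^{-2},\qquad r^2-r_1^2\leq112\big(h^{-1/4}-h_1^{-1/4}\big).$$
\end{lemma}

\begin{proof}
Put $z:=Jx$. From $2d(x,z)=d(x,Rz)\leq d(x,Rx)+d(x,z)$ we get
$$d(x,Rz)\leq2d(x,Rx)\leq2\big(2h^{-13/4}+\ell h^{-2}\big)\leq14h^{-2}\leq r/4.$$
So the radius is at least $3r/4$ along $[x,Rz]$, and the projection of this geodesic to $\Sigma$ has length at most $1/2$. As $\frac34r(h-\frac12)>1$, the geodesic misses $Z$. It therefore lies in the part of $S$ where $\ell h$ differs by at most $1/2$ from its value at $x$. That part is a convex Euclidean sector with polar coordinates $(r,\ell h)$.

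Write $z=\langle r_1,h_1\rangle$, $Rz=\langle r_2,h_1+h_1^{-2}\rangle$ and $\theta:=\ell h_1^{-2}$. In complex notation, the midpoint relation reads
$$re^{-i\ell(h_1-h)}=2r_1-r_2e^{i\theta}.$$
The imaginary parts give $\sin(\ell(h_1-h))=(r_2/r)\sin\theta\geq\theta/4$. Since $|\ell(h_1-h)|\leq1/2$, the first inequality follows. The moduli give
$$r^2-r_1^2=(r_1-r_2)(3r_1-r_2)+4r_1r_2(1-\cos\theta)\leq6h_1^{-13/4}+2\ell^2h_1^{-4}\leq7h_1^{-13/4}.$$
By the first inequality, this is at most $28h_1^{-5/4}(h_1-h)\leq28\int_h^{h_1}t^{-5/4}\,dt$, as required.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{sep}
The bounded, three-dimensional, complete CAT(0) space $X_*$ has the following properties.
\begin{enumerate}[(i)]
\item Let the $T_n$ be the proximal mappings, of arbitrary orders $\gamma_n>0$, of a proper convex lower semicontinuous function on $X_*$. Then every sequence with $x_{n+1}=T_nx_n$ converges strongly. If $\inf\gamma_n>0$, then \eqref{H} converges strongly to a minimizer for all $u$, $x_0$ and all null sequences $(\alpha_n)\subseteq[0,1]$.
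\item Let $T_n:=J$ for all $n$, a family which is jointly firmly nonexpansive with respect to $\gamma_n=1$ and has $F=\{o\}$. Let $(\alpha_n)\subseteq[0,1)$ tend to $0$. Then \eqref{H} converges strongly for all $u$ and $x_0$ if and only if $\sum\alpha_n=\infty$. In particular, the proximal point algorithm for this family does not always converge strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first statement follows from Lemmas~\ref{polygon} and~\ref{sc}. Since $X_*$ is bounded, the function has a minimizer \cite{Bac14}, and the second statement follows from Proposition~\ref{weights}.

(ii) Sufficiency is Proposition~\ref{weights}(i). Suppose that $\sum\alpha_n<\infty$. Then the products $Q_n:=\prod_{i<n}(1-\alpha_i)$ decrease to some $Q>0$. Choose $h_0\geq\max(H,6/Q)$ such that $112Q^{-2}h_0^{-1/4}\leq3/4$, and take $u:=o$, $x_0:=\langle1,h_0\rangle$. We show by induction that $x_n=\langle r_n,h_n\rangle\in S$, with $h_n\geq h_0$ and
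\begin{equation}\label{ind}
(r_n/Q_n)^2\geq1-112Q^{-2}\big(h_0^{-1/4}-h_n^{-1/4}\big).
\end{equation}
This holds for $n=0$. If it holds for $n$, then $r_n\geq Q/2$ and $r_nh_n\geq3$, so Lemma~\ref{step} applies. Writing $Jx_n=\langle r',h_{n+1}\rangle$, we have $x_{n+1}=\langle(1-\alpha_n)r',h_{n+1}\rangle$ and
$$(r_{n+1}/Q_{n+1})^2=(r'/Q_n)^2\geq(r_n/Q_n)^2-112Q^{-2}\big(h_n^{-1/4}-h_{n+1}^{-1/4}\big),$$
which gives \eqref{ind} for $n+1$.

Thus $r_n\geq Q/2$ for all $n$. Also, $h_n\to\infty$, because $h_{n+1}-h_n\geq h_{n+1}^{-2}/4$. Hence $(x_n)$ has no convergent subsequence.
\end{proof}

\section{Convergence theorems}\label{sec:conv}

From now on, $Y$ is a Euclidean building with Weyl group $W$, and $X\subseteq Y$ is a nonempty complete convex subset.

\subsection{Preparatory lemmas}

The first lemma says that a path of nearly constant type stays near its starting point. It is a version, with base point in the building, of the fact used by Lang and Schlichenmaier \cite{LS05} and by David \cite{Dav} to compute the Nagata and Lipschitz dimensions of buildings.

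\begin{lemma}\label{light}
Let $q\in Y$, $v\in V$, $\delta>0$, and let $\xi:[0,1]\to Y$ be a concatenation of finitely many geodesics with $|\tau(q,\xi(t))-v|\leq\delta$ for all $t$. Then $d(\xi(0),\xi(1))\leq4\kappa\delta$.
\end{lemma}

\begin{proof}
Set $v^-:=\sum_i\max(\langle a_i,v\rangle-\delta,0)\,\omega_i\in V$, so that $|v-v^-|\leq\kappa\delta$. Let $x$ be a point of $\xi$ and put $v':=\tau(q,x)$. Then $v'-v^-\in V$. Choose a chart $\vp$ with $\vp(0)=q$ and $\vp(v')=x$, and set $x^-:=\vp(v^-)$. We have $d(x,x^-)\leq(\kappa+1)\delta\leq2\kappa\delta$.

We check that another such chart $\psi$ gives the same point. Each reflection hyperplane has a normal $a$ which is nonnegative on $V$, and then $0\leq\langle a,v^-\rangle\leq\langle a,v'\rangle$. By (B2), $v^-$ lies in $\vp^{-1}(\psi(\R^D))$, where $\psi^{-1}\circ\vp$ agrees with an element of $W$ fixing $v'$. Any $a_i$ orthogonal to $v'$ is orthogonal to $v^-$, so this element fixes $v^-$. Hence $\psi(v^-)=\vp(v^-)$.

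It follows that $x^-$ is the same for all points of $\xi$ in a given Weyl chamber based at $q$. By (B3) and (B4), finitely many of these closed sets cover $\xi$. By connectedness, $\xi(0)^-=\xi(1)^-$.
\end{proof}

A {\it flat $k$-ball of radius $\rho$} is the image under a chart of a closed ball of radius $\rho$ in a $k$-dimensional affine subspace of $\R^D$. A point is a flat $0$-ball of every radius, and there are no flat $(D+1)$-balls. Means over a flat ball refer to the normalized $k$-dimensional Lebesgue measure. We write $x*B$ for the union of the geodesics $[x,z]$, $z\in B$.

The following is the main geometric step: if a flat ball cannot be enlarged by one dimension, distances to it determine types.

\begin{lemma}\label{rigid}
Let $0<\rho\leq\delta\leq1$ and $0<e\leq\delta\rho w^{-2k-2}$. Let $B$ be a flat $k$-ball with centre $q$ and radius $\rho$, and let $x$, $y\in Y$ be within distance $2$ of all points of $B$. Assume that:
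\begin{enumerate}[(a)]
\item neither $x*B$ nor $y*B$ contains a flat $(k+1)$-ball of radius $\rho\delta/(8w^2)$;
\item the function $d^2(x,\cdot)-d^2(y,\cdot)$ is at least $-e$ on $B$, and its mean over $B$ is at most $e$.
\end{enumerate}
Then $|\tau(q,x)-\tau(q,y)|\leq5\delta$.
\end{lemma}

\begin{proof}
Apply (B4) and Kadets' theorem first for $x$ and then for $y$ (if $k=0$, use (B3)). We get a flat $k$-ball $B'\subseteq B$ of radius $s:=\rho/w^2$ which shares an apartment with $x$ and an apartment with $y$. By (B1) and (B2), we can choose charts $\vp$ and $\psi$ for these apartments which agree on a ball $\beta$ of radius $s$, centred at $0$ in a $k$-dimensional linear subspace $E$, and map it onto $B'$. Write $x=\vp(x')$ and $y=\psi(y')$, and let $P$ be the orthogonal projection onto $E$.

We claim that $x'$ is within $\delta$ of $E$. Otherwise, $x'=Px'+hn$, with $n$ a unit vector orthogonal to $E$ and $h>\delta$. For $v\in E$ and $t\in\R$ with $|v|,|t|\leq s\delta/8$, we have
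$$\frac{x'}2+v+tn=\Big(\frac12+\frac th\Big)x'+\Big(v-\frac thPx'\Big).$$
Here $|t/h|\leq s/8\leq1/8$, and the last bracket has norm at most $3s/8\leq(\frac12-\frac th)s$. So this point lies on a segment from $x'$ to $\beta$. Hence $x*B$ contains a flat $(k+1)$-ball of radius $s\delta/8$, contrary to (a). In the same way, $y'$ is within $\delta$ of $E$.

By (b), the function $G:=d^2(x,\cdot)-d^2(y,\cdot)+e$ is nonnegative on $B$, with mean at most $2e$. For $v\in\beta$, we have $G(\vp(v))=|x'-v|^2-|y'-v|^2+e$, which is affine in $v$ with gradient $2P(y'-x')$. Being nonnegative, it has mean at least $2s|P(y'-x')|$ over $\beta$. Since $B'$ has relative measure $w^{-2k}$ in $B$,
$$|P(y'-x')|\leq ew^{2k}/s\leq\delta.$$
Altogether, $|x'-y'|\leq3\delta$. With $q':=\vp(0)$, this gives $|\tau(q',x)-\tau(q',y)|=|(x')^+-(y')^+|\leq3\delta$. Since $d(q,q')\leq\rho\leq\delta$, the conclusion follows.
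\end{proof}

Let $T:X\to X$ be nonexpansive and $(c_n)\subseteq[0,\infty)$. We say that $(x_n)\subseteq X$ is {\it controlled by $T$ with constants $(c_n)$} if for all $n\in\N$ and $z\in X$,
\begin{equation}\label{control}
d(x_{n+1},z)\leq d(x_n,z)+c_nd(z,Tz).
\end{equation}
By Lemma~\ref{basic}, the proximal point algorithm for a jointly $(P_2)$ family is controlled by $T_0$ with constants $2+\gamma_n/\gamma_0$.

\begin{notation}\label{not1}
Given $T$, a point $p\in\Fix(T)$ and $\delta\in(0,1]$, set, for $\eta>0$ and $k\in\N$,
$$F_\eta:=\{z\in X\mid d(z,p)\leq1,\ d(z,Tz)\leq\eta\},\qquad\rho_k:=\delta\Big(\frac\delta{8w^2}\Big)^k,\qquad e:=\delta\rho_Dw^{-2D-2}.$$
We call $F_\eta$ {\em $k$-thick} if it contains a flat $k$-ball of radius $\rho_k$. It is always $0$-thick and never $(D+1)$-thick.
\end{notation}

\begin{lemma}\label{window}
Let $(x_n)$ be controlled by $T$ with constants $(c_n)$, with $d(x_0,p)\leq1$, and suppose that $d(x_n,x_{n+1})>\delta$ for at most $\nu\in\N$ indices $n$. Put $M:=\lceil5/e\rceil+\nu$. Let $n_0\leq\ldots\leq n_M$, $k\leq D$, $\eta\in(0,1]$ and $0<\eta'\leq\eta^2/3$ be such that:
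\begin{enumerate}[(a)]
\item $F_{\eta'}$ is $k$-thick and $F_\eta$ is not $(k+1)$-thick;
\item $d(x_n,Tx_n)\leq\eta^2/3$ for all $n\geq n_0$;
\item $4\eta'\sum_{n<n_M}c_n\leq e$.
\end{enumerate}
Then for some $i<M$ the set $\{x_n\mid n_i\leq n\leq n_{i+1}\}$ has diameter at most $24\kappa\delta$.
\end{lemma}

\begin{proof}
By \eqref{control}, $d(x_n,p)\leq1$ for all $n$. Let $B\subseteq F_{\eta'}$ be a flat $k$-ball of radius $\rho_k$, with centre $q$. For $n\geq n_0$, Lemma~\ref{aconv} gives $x_n*B\subseteq F_\eta$. So $x_n*B$ contains no flat $(k+1)$-ball of radius $\rho_{k+1}$.

For $z\in B$ and $n\leq n_M$, put
$$G_n(z):=d^2(x_n,z)+4\eta'\sum_{n\leq j<n_M}c_j\in[0,5].$$
Since $d(x_n,z)\leq2$, \eqref{control} shows that $G_n(z)$ is nonincreasing in $n$. Hence the mean of $G_n$ over $B$ drops by more than $e$ between $n_i$ and $n_{i+1}$ for fewer than $5/e$ values of $i$. By the choice of $M$, there is an $i<M$ for which it drops by at most $e$ and for which all steps between $n_i$ and $n_{i+1}$ have length at most $\delta$.

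Let $n_i\leq n\leq n_{i+1}$. By (c), on $B$ we have
$$-e\leq G_{n_i}-G_n-e\leq d^2(x_{n_i},\cdot)-d^2(x_n,\cdot)\leq G_{n_i}-G_n,$$
and the last function has mean at most $e$. Lemma~\ref{rigid} gives $|\tau(q,x_n)-\tau(q,x_{n_i})|\leq5\delta$. So $\tau(q,\cdot)$ stays within $6\delta$ of $\tau(q,x_{n_i})$ along the geodesic polygon through $x_{n_i},\ldots,x_{n_{i+1}}$. It remains to apply Lemma~\ref{light} to the part of this polygon between any two vertices.
\end{proof}

\subsection{Main results}

\begin{proposition}\label{principle}
Let $T:X\to X$ be nonexpansive with $\Fix(T)\neq\emptyset$, and let $(x_n)$ be controlled by $T$. If $d(x_n,Tx_n)\to0$ and $d(x_n,x_{n+1})\to0$, then $(x_n)$ converges strongly to a fixed point of $T$.
\end{proposition}

\begin{proof}
Take $p\in\Fix(T)$. Rescaling the metric gives a building with the same Weyl group, so we may assume that $d(x_0,p)\leq1$. Fix $\delta\in(0,1]$. It suffices to show that some tail of $(x_n)$ has diameter at most $24\kappa\delta$.

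Only finitely many steps are longer than $\delta$, so we may define $M$ as in Lemma~\ref{window}. Let $k$ be the largest number such that $F_\eta$ is $k$-thick for every $\eta>0$. Choose $\eta\in(0,1]$ for which $F_\eta$ is not $(k+1)$-thick, and then $n_0$ satisfying (b) in that lemma. If all tails had diameter greater than $24\kappa\delta$, we could choose $n_1,\ldots,n_M$ so that its conclusion fails. But (a) and (c) hold for all small enough $\eta'$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be a complete convex subset of a Euclidean building, and let $(T_n)$ be a family of self-mappings of $X$, jointly $(P_2)$ with respect to $(\gamma_n)$, with $F\neq\emptyset$.
\begin{enumerate}[(i)]
\item If $\sum\gamma_n^2=\infty$, then every sequence with $x_{n+1}=T_nx_n$ converges strongly to a point of $F$.
\item If $\inf\gamma_n>0$, then \eqref{H} converges strongly to a point of $F$ for all $u$, $x_0\in X$ and all null sequences $(\alpha_n)\subseteq[0,1]$.
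\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{basic}, $F=\Fix(T_0)$ and Proposition~\ref{principle} applies with $T=T_0$. This proves (i). Applying (i) to the families $(T_n)_{n\geq m}$, we get (ii) from Proposition~\ref{weights}.
\end{proof}

The condition in (i) cannot be weakened: for the planar family in the Introduction, $|x_n|^2=\prod_{i<n}(1+\gamma_i^2)^{-1}$ tends to $0$ only if $\sum\gamma_n^2=\infty$. The next corollary shows that Hundal's example of alternating projections \cite{Hun04} has no counterpart in buildings either.

\begin{corollary}
Let $T:X\to X$ be nonexpansive with $\Fix(T)\neq\emptyset$. If $d(T^nx,T^{n+1}x)\to0$, then $(T^nx)$ converges strongly. In particular, cyclic projections onto finitely many closed convex subsets of $X$ with nonempty intersection converge strongly to a point of the intersection.
\end{corollary}

\begin{proof}
The orbit is controlled by $T$ with constants $1$, so Proposition~\ref{principle} applies. For the second claim, let $T$ be the composition of the projections and let $p$ be a common point of the sets. Each projection $P$ satisfies $d^2(z,Pz)\leq d^2(z,p)-d^2(Pz,p)$, so the lengths of the individual projection steps tend to $0$. Hence the first claim applies, and the limit lies in every set.
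\end{proof}

\section{Quantitative results}\label{sec:quant}

A {\it rate of metastability} for $(x_n)$ is a function $\Psi$ such that for all $\eps>0$ and $g:\N\to\N$ there is an $N\leq\Psi(\eps,g)$ with $d(x_i,x_j)\leq\eps$ whenever $N\leq i,j\leq N+g(N)$. The rates for Fej\'er monotone sequences in \cite{KLN18} use a modulus of total boundedness, and those for \eqref{H} in \cite{Sip} use a modulus for the divergence of $\sum\alpha_n$. Neither is available here. We write $\widetilde g(n):=n+g(n)$, and $\widetilde g^{(M)}$ for the $M$-th iterate of $\widetilde g$.

\begin{notation}\label{not2}
Let $b$, $\eps>0$, $(c_n)\subseteq[0,\infty)$, $\zeta$, $\nu:(0,\infty)\to\N$ and $g:\N\to\N$. Set
$$\delta:=\min\Big(1,\frac\eps{24\kappa b}\Big),\qquad e:=\frac{\delta^{D+2}}{8^Dw^{4D+2}},\qquad M:=\lceil5/e\rceil+\nu(\delta).$$
Starting from $\eta_0:=1$, set, for $j=0,\ldots,D$,
$$L_j:=\widetilde g^{(M)}\big(\zeta(\eta_j^2/3)\big),\qquad\eta_{j+1}:=\min\left(\frac{\eta_j^2}3,\ \frac e{4\big(1+\sum_{n<L_j}c_n\big)}\right).$$
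Finally, put $\Psi_{W,b,(c_n),\zeta,\nu}(\eps,g):=\max_{j\leq D}L_j$.
\end{notation}

\begin{theorem}\label{quant}
Let $T:X\to X$ be nonexpansive, $p\in\Fix(T)$, and let $(x_n)$ be controlled by $T$ with constants $(c_n)$, with $d(x_0,p)\leq b$. Assume that, for every $\eta>0$, we have $d(x_n,Tx_n)\leq b\eta$ for all $n\geq\zeta(\eta)$, and $d(x_n,x_{n+1})>b\eta$ for at most $\nu(\eta)$ indices $n$. Then $\Psi_{W,b,(c_n),\zeta,\nu}$ is a rate of metastability for $(x_n)$.
\end{theorem}

\begin{proof}
Dividing the metric and $\eps$ by $b$, we may assume that $b=1$. The number $e$ is the same as in Notation~\ref{not1}. The statement `$F_{\eta_j}$ is $(D+1-j)$-thick' is false for $j=0$ and true for $j=D+1$. Choose $j\leq D$ such that it is false for $j$ and true for $j+1$. Lemma~\ref{window} then applies with
$$k:=D-j,\qquad\eta:=\eta_j,\qquad\eta':=\eta_{j+1},\qquad n_i:=\widetilde g^{(i)}\big(\zeta(\eta_j^2/3)\big).$$
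For the index $i$ which it provides, take $N:=n_i\leq L_j$. Since $n_{i+1}=N+g(N)$ and $24\kappa\delta\leq\eps$, we are done.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{main}(i), let $p\in F$ and $b>0$ satisfy $d(x_0,p)\leq b$. Let $c_n\geq2+\gamma_n/\gamma_0$ for all $n$, let $\zeta$ satisfy $\sum_{i<\zeta(\eta)}\gamma_i^2\geq\gamma_0^2/\eta^2$ for all $\eta>0$, and put $\nu(\eta):=\lceil\eta^{-2}\rceil$. Then $\Psi_{W,b,(c_n),\zeta,\nu}$ is a rate of metastability for the proximal point algorithm.
\end{corollary}

\begin{proof}
By Lemma~\ref{basic}, the hypotheses of Theorem~\ref{quant} hold with $T=T_0$.
\end{proof}

For fixed $W$ and $\eps\leq b$, this rate evaluates $g$ a number of times of order $(b/\eps)^{D+2}$, however much the building branches. We do not claim that this exponent is optimal, and we do not know whether the separation in Theorem~\ref{sep} can occur in dimension two.

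\end{document}
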